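# Regular Input Fields for Which a Generically Driven Atom Has a Finite-Dimensional Nonlinear Quantum Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which states of a travelling field lead to an exact finite-dimensional quantum filter when nonlinear filters are allowed. The input is any pure or mixed state on the Fock space of a finite time interval that has finite mean photon number and exponential quadrature tails. It drives a two-level atom, whose output is monitored by perfect homodyne detection. Let $R$ be the operator Schmidt rank of the input between the past and the future of a given time. For a generic Rabi drive, the least number $m$ of real variables that a Lipschitz filter must hold at that time satisfies $2+\log_2R\le m\le 4R-1$. A finite-dimensional filter therefore exists for generic drives exactly when these ranks are bounded, and then every finite-level system has a finite linear filter. The logarithm is attained up to a constant factor. Among Gaussian inputs of finite mean photon number, only the coherent states qualify.

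## I. Introduction

Gough, James and Nurdin [1] showed that a system driven by a single photon is filtered by four coupled operator equations, and suggested that their method should extend to other non-classical fields. Finite systems of equations were then found for superpositions of coherent states [2], multi-photon states [3], and a class of continuous matrix product states [4]. For squeezed wavepackets, Gross, Baragiola, Stace and Combes obtained an infinite hierarchy instead [5]. This raises the question of which fields admit an exact finite filter.

Counting the equations of a hierarchy cannot settle it. The Kalman filter compresses an infinite linear hierarchy into a mean and a variance, and similar reductions occur for quantum systems [6]. In classical filtering, excluding every such reduction took separate theorems [7], [8], [9]. In the quantum setting, Amini and Gough introduced the estimation Lie algebra [10], and Grigoletto, Pellegrini and Ticozzi studied exact model reduction [11]. Emerson gave a formal classification for one oscillator with a polynomial Hamiltonian [12]. These quantum results concern white noise inputs. We know of no earlier classification of input states that allows nonlinear filters.

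We give such a classification for *regular* inputs, meaning those with finite mean photon number and exponential quadrature tails. No model of the source is assumed. The test system is the two-level atom of [1], with one Rabi drive $u(t)$ added. The filter may be designed for that drive alone, and it need only report the state of the atom. We prove that, for drives outside a meagre set, it needs at least $2+\log_2R(\tau)$ variables at time $\tau$, where $R(\tau)$ is the operator Schmidt rank of the input across $\tau$. Nonlinear coordinates can thus shorten a hierarchy exponentially, but for a generic drive they cannot make up for an infinite rank.

The first step of the proof bounds the rank of the derivative of future estimates with respect to the past record. This idea comes from realization theory and is used in [12], and Malliavin calculus was applied to the classical problem in [9]. The main new step shows that an identity valid for all Rabi drives remains valid when *arbitrary matrices* act on the atom, independently in several possible futures.

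Section II sets up the problem and Section III gives the elementary upper bound. In Section IV the atom is embedded in a larger model with impulses, which is used in Sections V and VI to constrain the joint state of the atom and the future field. The main theorem is in Section VII, and Section VIII contains examples.

*Notation:* Inner products are linear in the second argument, and $^*$ denotes the adjoint. The Pauli matrices are $\sigma_x,\sigma_y,\sigma_z$, with $\sigma_0=I$ and $\sigma_\pm=(\sigma_x\pm i\sigma_y)/2$.

## II. Problem Formulation

The field on $[0,T]$ has Fock space $\mathfrak F=\mathfrak F_{t]}\otimes\mathfrak F_{(t}$, vacuum $\phi$, exponential vectors $e(f)$, and fundamental processes $B,B^*,\Lambda$ [13]. The Weyl operators are $W(\alpha)=\exp(B^*(\alpha)-B(\alpha))=e^{-iQ(\alpha)}$. The input is a density operator $\rho$ on $\mathfrak F$, with a purification $\Psi\in\mathfrak F\otimes\mathfrak R$. We call it *regular* if

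- **(A1)** $\mathrm{tr}[\rho\Lambda(T)]<\infty$;
- **(A2)** for each step function $\alpha$ there is $c>0$ with $\mathrm{tr}[\rho\,e^{c|Q(\alpha)|}]<\infty$.

By (A2), the map $s\mapsto W(s\alpha)\Psi$ is real analytic on $\mathbb R$.

The *operator Schmidt rank* $R(\tau)$ is the rank of the bilinear form $(A,C)\mapsto\mathrm{tr}[\rho(A\otimes C)]$, where $A$ and $C$ are bounded operators on $\mathfrak F_{\tau]}$ and $\mathfrak F_{(\tau}$. For a pure state it is the square of the Schmidt rank.

A system $G=(S,L,H)$ starts in a state $\eta$ and evolves by

$$dU(t)=\{(S-I)d\Lambda+L\,dB^*-L^*S\,dB+K\,dt\}U(t),\qquad K=-iH-\tfrac12L^*L,$$

with $U(0)=I$. We write $U(t,s)=U(t)U(s)^*$. *The atom* is the system on $\mathbb C^2$ with

$$S=I,\qquad L=\sqrt\kappa\,\sigma_-,\qquad H(t)=\omega\sigma_z+u(t)\sigma_x. \tag{1}$$

Here $\kappa>0$, $\omega\in\mathbb R$ and $\eta$ are arbitrary and fixed. The drive $u$ belongs to the Banach space $\mathcal U=C([0,T];\mathbb R)$, and *generic* means outside a meagre subset of $\mathcal U$.

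The measured process is $Y(t)=U(t)^*(B(t)+B^*(t))U(t)$. We identify $\mathfrak F$ with the $L^2$ space of Wiener measure $\mathbb P$, so that $B(t)+B^*(t)$ is multiplication by the path $y(t)$. "Almost surely" (a.s.) always refers to Wiener measure. The vector $\chi_t=U(t)(\eta\otimes\Psi)$ becomes a function of the path up to time $t$, with values in the system space tensored with $\mathfrak F_{(t}\otimes\mathfrak R$. Pointwise in the path, put

$$\varrho(\chi,\chi')=\mathrm{tr}_{\mathfrak F_{(t}\otimes\mathfrak R}|\chi\rangle\langle\chi'|,\qquad \varrho_t=\varrho(\chi_t,\chi_t),\qquad p_t=\mathrm{tr}\,\varrho_t .$$

The record has density $p_t$ with respect to $\mathbb P$, and the quantum filter is $\pi_t(X)=\mathrm{tr}[\varrho_tX]/p_t$.

For $0<\tau<T$, split a path into its past $y^-$ and its increments $y^+$ after $\tau$.

**Definition.** The *filter dimension* $m(\tau)$ is the least $m$, or $\infty$ if there is none, for which some measurable statistic $z(y^-)\in\mathbb R^m$ has the following property. For each $t\in(\tau,T]$ and almost every $y^+$, there is a locally Lipschitz map $F$ on a subset of $\mathbb R^m$ such that

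$$\varrho_t/p_t=F(z(y^-))\quad\text{for almost every }y^-\text{ with }p_t>0. \tag{2}$$

The system has a *finite-dimensional filter* if $\sup_\tau m(\tau)<\infty$. For the atom we write $m(\tau,u)$.

This covers every filter of the form

$$dz_t=a(t,z_t)\,dt+c(t,z_t)\,dY(t),\qquad \pi_t(X)=\mathrm{tr}[\gamma(t,z_t)X],$$

with smooth coefficients and a non-exploding solution, because $z_t$ depends smoothly on $z_\tau$ [14].

We use the following facts from Malliavin calculus [15]. The domain $\mathbb D$ of $\Lambda(T)^{1/2}$, with its graph norm, is the Sobolev space $\mathbb D^{1,2}$. The annihilation density $b(r)$ is the Malliavin derivative, and $\int\|b(r)\psi\|^2dr=\|\Lambda(T)^{1/2}\psi\|^2$. For real $h$, the operator $D_h=B(h)=\int h(r)b(r)\,dr$ is a directional derivative and obeys the chain rule. We also use the theorem of Bouleau and Hirsch [16]:

> If $G_1,\dots,G_k\in\mathbb D^{1,2}$ are real valued, then the image under $(G_1,\dots,G_k)$ of the measure $\det(\langle DG_i,DG_j\rangle)\,\mathbb P$ is absolutely continuous on $\mathbb R^k$.

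## III. Linear Filter

The unnormalized conditional state of the system together with the field yet to arrive is

$$\theta_t=\mathrm{tr}_{\mathfrak R}|\chi_t\rangle\langle\chi_t|.$$

When the rank is finite, $\theta_t$ has finitely many coordinates. This is the mechanism behind [1]–[4], and the rank condition is that of finitely correlated states [17].

**Proposition 1.** *For any input and any $d$-level system with bounded parameters, $m(\tau)\le d^2R(\tau)-1$. If all the ranks are finite, the coordinates of $\theta_t$ obey a linear recursion.*

*Proof.* Suppose $\rho=\sum_{l=1}^{R(\tau)}\rho_l\otimes v_l$, with self-adjoint trace class factors. Since $U(\tau)$ does not act on the future field, the state at time $\tau$ has the form $\sum_l\tilde\rho_l\otimes v_l$. Conditioning replaces each $\tilde\rho_l$ by its diagonal in $y^-$, an integrable function with Hermitian $d\times d$ values. Hence $\theta_\tau$ lies in a fixed real space of dimension $d^2R(\tau)$.

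We obtain $\theta_t$ from $\theta_\tau$ by conjugating with $U(t,\tau)$ and taking the diagonal over $(\tau,t]$. On a basis of the fixed space, this defines a linear map depending only on $y^+$. So (2) holds with $z$ a set of affine coordinates for $\theta_\tau/\mathrm{tr}\,\theta_\tau$ and $F$ a ratio of affine functions. ∎

## IV. Impulse Model

In Sections IV–VI the system is the atom. A *word* $w$ on $[s,t]$ is a list of *letters* $(g_1,s_1),\dots,(g_n,s_n)$, where the $g_a$ are complex $2\times2$ matrices and $s\le s_1\le\dots\le s_n\le t$. Put

$$U^u[w]=U(t,s_n)\,g_n\,U(s_n,s_{n-1})\cdots g_1\,U(s_1,s),$$

where the propagators have drive $u$, and write $U[w]=U^0[w]$. These operators are linear in each letter and strongly continuous in the times. We write $w+(g,r)$ for the word with one more letter.

The quantum Ito calculus gives

$$\langle e(f),U^u[w]\,e(f')\rangle=e^{\langle f,f'\rangle}M(t). \tag{3}$$

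The matrix $M$ starts from $I$, is multiplied on the left by $g_a$ at time $s_a$, and satisfies $\dot M=(\bar fL-f'L^*+K)M$ between letters.

**Lemma 2.** *Let $\psi\in\mathbb D$.*

*(a) We have $U^u[w]\psi\in\mathbb D$, and for almost every $r$*

$$b(r)U^u[w]\psi=U^u[w]b(r)\psi+U^u[w+(L,r)]\psi,$$

*where the last term is absent if $r\notin(s,t)$.*

*(b) Let $r\in(s,t)$ be a Lebesgue point of $b(\cdot)\psi$ that is not a time of $w$, and let $v$ be invertible. Put $w_\delta=w+(v,r)+(v^{-1},r+\delta)$ and $h_\delta=\delta^{-1}1_{[r,r+\delta]}$. As $\delta\downarrow0$, we have $U[w_\delta]\psi\to U[w]\psi$ and*

$$D_{h_\delta}U[w_\delta]\psi\to U[w]b(r)\psi+U[w+(v^{-1}Lv,r)]\psi. \tag{4}$$

*The limits are unchanged if further such shrinking pairs are inserted at other times.*

*(c) If the letters of $w$ have the form $e^{i\vartheta\sigma_x}$ and have times in $(s,t)$, then $U[w]\psi$ is a limit in $\mathbb D$ of vectors $U^{u_n}(t,s)\psi$ with $u_n\in\mathcal U$.*

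*(d) Let $\alpha$ be a step function on $[s,t]$ with $|\alpha|\le\sqrt\kappa/2$, and let $a,a'\in\mathbb C^2$. Then $|a\rangle\langle a'|\otimes W(\alpha)$ is the weak limit of a bounded sequence of operators $U[w]$.*

*Proof.* (a) For exponential vectors, differentiate (3) with respect to $f$. These vectors span a core of $\mathbb D$, and the right side is continuous from $\mathbb D$ to $L^2(dr)$.

(b) Average (a) over $[r,r+\delta]$ and use strong continuity.

(c) Let $u_n$ consist of shrinking bumps of areas $-\vartheta$ at the times of the letters. After the rotation $\exp(-i\sigma_x\int u_n)$ is removed, the equation for $M$ has dominated coefficients that converge almost everywhere. By (3), the propagators converge weakly on every interval whose endpoints are not times of letters. They and their limits are unitary, so the convergence is strong. Now apply (a) and dominated convergence.

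(d) This is a Zeno limit. Take a fine partition into intervals $I_1,\dots,I_n$ on which $\alpha$ is constant. Choose unit vectors $a_j$ with $\langle a_j,La_j\rangle=\alpha$ on $I_j$, using the same vector for the same value of $\alpha$. At the partition points place the letters

$$|a_1\rangle\langle a'|,\quad |a_2\rangle\langle a_1|,\quad\dots,\quad |a\rangle\langle a_n|.$$

Then $U[w]$ is $|a\rangle\langle a'|$ tensored with a contraction. For bounded $f,f'$, the matrix element of that contraction is

$$e^{\langle f,f'\rangle}\prod_j\Big(1+\int_{I_j}\big(\bar f\alpha-f'\bar\alpha+\langle a_j,Ka_j\rangle\big)dr+O(|I_j|^2)\Big).$$

This tends to $c\,\langle e(f),W(\alpha)e(f')\rangle$, with $c\ne0$ independent of $f,f'$. Absorb $c^{-1}$ into a letter. ∎

## V. Identities Imposed by a Finite Filter

Fix $\tau\in(0,T)$ and an integer $m\ge0$, and put $k=m+1$. For a Hermitian matrix $X$ define, pointwise in the path,

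$$E_X(\chi;\chi')=\|\chi\|^2\,\mathrm{Re}\langle\chi,X\chi'\rangle-\langle\chi,X\chi\rangle\,\mathrm{Re}\langle\chi,\chi'\rangle .$$

This is $\frac12\|\chi\|^4$ times the derivative of $\langle\chi,X\chi\rangle/\|\chi\|^2$ in the direction $\chi'$. It is real linear in $\chi'$, and $E_X(\chi;c\chi)=0$ for $c\in\mathbb C$.

We attach $k$ independent futures $y^1,\dots,y^k$ to one past $y^-$. Given $t_1,\dots,t_k\in(\tau,T]$, write $\chi^j=\chi_{t_j}(y^-,y^j)$. Let $\mathcal N\subset\mathcal U$ be the set of drives for which

$$\det\big[E_{X_j}(\chi^j;D_{h_i}\chi^j)\big]_{i,j=1}^k=0\quad\text{a.s.} \tag{5}$$

for all $t_j$, all Hermitian $X_j$, and all bounded real $h_i$ supported in $[0,\tau]$.

**Lemma 3.** *The set $\mathcal N$ contains every $u$ with $m(\tau,u)\le m$. It is closed, and it is either nowhere dense or equal to $\mathcal U$.*

*Proof.* Suppose $m(\tau,u)\le m$. For almost every choice of the futures, each $\chi^j$ belongs to $\mathbb D^{1,2}$ as a function of $y^-$. Put

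$$G_j=\langle\chi^j,X_j\chi^j\rangle/\varphi(\|\chi^j\|^2),$$

where $\varphi\ge\epsilon/2$ is smooth and $\varphi(x)=x$ for $x\ge\epsilon$. Then $G_j\in\mathbb D^{1,2}$.

Consider the event that all $\|\chi^j\|^2>\epsilon$. On it, (2) puts $(G_1,\dots,G_k)$ in a locally Lipschitz image of a subset of $\mathbb R^m$, which is a null set of $\mathbb R^k$. By the Bouleau–Hirsch theorem, the gradients $DG_j$ are a.s. linearly dependent on this event, so (5) holds there. Let $\epsilon\downarrow0$. If some $\chi^j$ vanishes, so does a column in (5). Hence $u\in\mathcal N$.

Next expand the propagator for the drive $u+su'$ in a Dyson series in $s$. The $n$th term is a time-ordered integral of operators $U^u[w]$ with $n$ letters $\sigma_x$. By Lemma 2(a), these operators are uniformly bounded on $\mathbb D$. So the $n$th coefficient of $\chi^j$ has $\mathbb D$-norm at most $C(T\|u'\|)^n/n!$.

It follows that the determinant is continuous in probability in the drive, so $\mathcal N$ is closed. It also follows that the series for $\chi^j$ and $D_{h_i}\chi^j$ a.s. converge for all $s$, so the determinant is a.s. analytic in $s$. If $u$ is an interior point of $\mathcal N$, the determinant a.s. vanishes for all small rational $s$, and hence for all $s$. Every line through $u$ then lies in $\mathcal N$. ∎

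Our aim is now to show that $\mathcal N=\mathcal U$ forces $4R(\tau)\le2^m$.

A *branched word* $\mathbf w$ consists of a word $w^0$ on $[0,\tau]$ and words $w^j$ on $[\tau,t_j]$ for $1\le j\le k$. Let $\chi^j[\mathbf w]$ be $U[w^j]U[w^0](\eta\otimes\Psi)$, evaluated at $(y^-,y^j)$. A *marking* is a choice of $k$ places, with times, at which a letter could be inserted in $w^0$. Given matrices $A_1,\dots,A_k$, let $\mathbf w_i$ be $\mathbf w$ with $A_i$ inserted at the $i$th mark. Put

$$\Delta[\mathbf w]=\det\big[E_{X_j}(\chi^j[\mathbf w];\chi^j[\mathbf w_i])\big]_{i,j=1}^k .$$

**Lemma 4.** *If $\mathcal N=\mathcal U$, then $\Delta[\mathbf w]=0$ a.s. for every branched word, every marking, and all $A_i$, $X_j$, $t_j$.*

*Proof.* All the expressions below are continuous in probability in the times of letters and marks. We may therefore take these times to be distinct Lebesgue points of $b(\cdot)\Psi$, different from $0,\tau,t_1,\dots,t_k$.

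After padding with identities, regard a letter after $\tau$ as a $k$-tuple of matrices, whose $j$th component is ignored after $t_j$. Until the last step, take every $A_i$ equal to $J=i\sigma_y=\sigma_+-\sigma_-$. Call a pair of groups

$$\Gamma^-\subset SL_2(\mathbb C),\qquad \Gamma^+\subset SL_2(\mathbb C)^k$$

*admissible* if $\Delta[\mathbf w]=0$ a.s., for every marking, whenever the letters before $\tau$ lie in $\Gamma^-$ and those after $\tau$ lie in $\Gamma^+$.

*Step 1. The group $\Gamma^-=\{e^{i\vartheta\sigma_x}\}$ and its diagonal copy $\Gamma^+$ form an admissible pair.*

The drives constructed for Lemma 2(c) serve all branches at once. Hence (5) holds with $\chi^j[\mathbf w]$ in place of $\chi^j$, for every word with letters in these groups.

Let $r_i$ be the time of the $i$th mark, and choose $v_i\in\{I,i\sigma_x\}$. Insert the pairs $(v_i,r_i)$, $(v_i^{-1},r_i+\delta)$, take $h_i=\delta^{-1}1_{[r_i,r_i+\delta]}$, and let $\delta\downarrow0$. By (4) we obtain a vanishing determinant, whose $i$th row depends on $v_i$ but on none of the other choices.

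In each row, subtract the result for $v_i=I$ from that for $v_i=i\sigma_x$. The terms containing $b(r_i)\Psi$ cancel, and $\sigma_xL\sigma_x-L=\sqrt\kappa J$. Therefore $\Delta[\mathbf w]=0$.

*Step 2. An admissible pair can be enlarged.*

For $v\in\Gamma^-$, call $V=v^{-1}Lv-L$ a *direction* in the past. For $v\in\Gamma^+$, call $V=v_j^{-1}Lv_j-L$, acting on branch $j$ alone, a direction in that branch. We claim that adjoining all $e^{\varepsilon V}$, $\varepsilon\in\mathbb R$, preserves admissibility.

Take a word with letters in $\Gamma^\pm$. Insert $e^{\varepsilon_1V_1},\dots,e^{\varepsilon_nV_n}$ at any places in the respective branches, and let $\Delta_n$ be $\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_n}\Delta$ at $\varepsilon=0$. We show by induction on $n$ that every such $\Delta_n$ vanishes a.s. The case $n=0$ is admissibility.

The variable $\Delta_n$ is a fixed real polynomial $P$ in inner products formed from finitely many vectors $\chi^j[\mathbf w']$. To add a direction at time $r$, insert the corresponding pair $(v,r)$, $(v^{-1},r+\delta)$ in all the words $\mathbf w'$. The underlying word still has letters in $\Gamma^\pm$, so $P=0$ a.s. by the induction hypothesis.

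Differentiate this identity in the direction $h_\delta$. If $r<\tau$, differentiate with respect to $y^-$. If $r>\tau$, differentiate with respect to $y^j$, so that only the vectors of branch $j$ are affected. Let $\delta\downarrow0$, using (4), and subtract the result for $v=I$. The differential of $P$ is real linear, so the terms containing $b(r)\Psi$ cancel. What remains is the derivative of $P$ under insertion of $e^{\varepsilon V}$ at time $r$, which is $\Delta_{n+1}$. This completes the induction.

Repeated derivatives in one $\varepsilon_a$ correspond to repeated insertions at one place. Thus every Taylor coefficient in $\varepsilon$ of the determinant vanishes a.s. Since the determinant is a.s. real analytic in $\varepsilon$, the claim follows.

*Step 3. All matrices are obtained.*

Step 2 with $v=i\sigma_x$ supplies $e^{\varepsilon J}$ in the past and in each branch separately. Conjugating these by the $x$-rotations supplies the $z$-rotations in the same way. So $(SU(2),SU(2)^k)$ is admissible.

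Step 2 with $v=i\sigma_z$ then supplies $e^{\varepsilon\sigma_-}$. The larger singular value of these matrices takes every value in $[1,\infty)$. By the singular value decomposition, $(SL_2(\mathbb C),SL_2(\mathbb C)^k)$ is admissible. Multiplying a letter in one branch by a nonzero scalar multiplies $\Delta$ by a positive number. So all invertible letters are allowed, and by continuity all letters are.

Finally, surrounding a mark by $v$ and $v^{-1}$ replaces $J$ by $v^{-1}Jv$ in that row only. These conjugates include $c\sigma_+-c^{-1}\sigma_-$ for every complex $c\ne0$. Their real span therefore contains $\mathbb C\sigma_\pm$ and, being invariant under conjugation, all traceless matrices. The $i$th row is real linear in $A_i$ and vanishes for scalar $A_i$. Hence the $A_i$ may be arbitrary. ∎

## VI. Observability of the Future Field

Lemma 4 concerns only normalized states of the atom. We next show that these detect every first-order change in the normalized state of the atom and the future field.

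Fix a countable set $\mathcal S$ of step functions that is dense in $L^2(\tau,T]$. For $\psi,\psi'\in\mathbb C^2\otimes\mathfrak F_{(\tau}\otimes\mathfrak R$, put

$$\theta(\psi)=\mathrm{tr}_{\mathfrak R}|\psi\rangle\langle\psi|,\qquad \theta(\psi;\psi')=\mathrm{tr}_{\mathfrak R}\big(|\psi'\rangle\langle\psi|+|\psi\rangle\langle\psi'|\big).$$

**Lemma 5.** *Let $\psi,\psi'\in\mathbb D$ with $\psi\neq0$, and let $s\mapsto W(s\alpha)\psi$ be real analytic for each $\alpha\in\mathcal S$. Suppose that $E_X(U[w]\psi;U[w]\psi')=0$ a.s. for all $t\in(\tau,T]$, all words $w$ on $[\tau,t]$, and all Hermitian $X$. Then $\theta(\psi;\psi')$ is a real multiple of $\theta(\psi)$.*

*Proof.* Fix a word on $[\tau,T]$ with invertible letters. Let $\chi_t,\chi'_t$ be the evolutions of $\psi,\psi'$ up to time $t$, and put

$$\varrho_t=\varrho(\chi_t,\chi_t),\qquad\varrho'_t=\varrho(\chi'_t,\chi_t)+\varrho(\chi_t,\chi'_t).$$

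By the Appendix, between letters

$$d\varrho=\big(\mathcal G^*(\varrho)+[\beta,L^*]+[L,\beta^*]\big)dt+\big(L\varrho+\varrho L^*+\beta+\beta^*\big)dy, \tag{6}$$

where $\beta_t=\varrho(\chi^b_t,\chi_t)$ and $\chi_t^b$ is the evolution of $b(t)\psi$. The same equation holds for $\varrho'$, with $\beta'_t=\varrho(\chi_t'^{\,b},\chi_t)+\varrho(\chi_t^b,\chi'_t)$.

Between letters $\mathrm{tr}\,\varrho_t$ is a continuous nonnegative martingale, and an invertible letter does not change whether it vanishes. It is therefore positive before a stopping time $\zeta$, possibly infinite, and zero afterwards.

For $t<\zeta$ the hypothesis says that $\varrho'_t=\lambda_t\varrho_t$, where $\lambda_t=\mathrm{tr}\,\varrho_t'/\mathrm{tr}\,\varrho_t$. Letters do not change $\lambda_t$. Write $d\lambda=\nu\,dt+\mu\,dy$ and $\gamma=\beta'-\lambda\beta$. The Ito product rule gives, for almost every $(t,y)$ with $t<\zeta$,

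$$\gamma+\gamma^*=\mu\varrho, \tag{7}$$

$$[\gamma,L^*]+[L,\gamma^*]=\nu\varrho+\mu\big(L\varrho+\varrho L^*+\beta+\beta^*\big). \tag{8}$$

Put $\varrho^a=\mathrm{tr}[\varrho\sigma_a]$ and $q^a=\mathrm{tr}[(\beta+\beta^*)\sigma_a]$, and similarly with primes. Take the trace of (8) against $I$ and against $\sigma_x$. Using (7) and

$$[L^*,\sigma_x]=[\sigma_x,L]=\sqrt\kappa\,\sigma_z,\qquad \sigma_xL+L^*\sigma_x=\sqrt\kappa\,(I+\sigma_z),$$

we find

$$\nu\varrho^0+\mu(\sqrt\kappa\,\varrho^x+q^0)=0,\qquad \nu\varrho^x+\mu(\sqrt\kappa\,\varrho^0+q^x)=0. \tag{9}$$

By (7), $\mu(\varrho^0)^2=\varrho^0q'^0-\varrho'^0q^0$. Eliminating $\nu$ from (9) therefore gives

$$(\varrho^0q'^0-\varrho'^0q^0)\Big(\sqrt\kappa\big((\varrho^0)^2-(\varrho^x)^2\big)+\varrho^0q^x-\varrho^xq^0\Big)=0. \tag{10}$$

This identity also holds after $\zeta$, where $\varrho=0$.

Apply (10) to the words with one more unitary letter $g$ at a rational time $s$, and let $s\uparrow t$. For almost every $t$, it follows that (10) holds a.s. with $\varrho,\varrho',\beta,\beta'$ all conjugated by $g$. This conjugation leaves the first factor unchanged.

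Adding the identities for $g$ and $\sigma_zg$ cancels $\varrho^0q^x-\varrho^xq^0$. Do this for $g=I$ and for $g=(\sigma_x+\sigma_z)/\sqrt2$, and add again. The second factor becomes a positive multiple of

$$2(\varrho^0)^2-(\varrho^x)^2-(\varrho^z)^2\ \ge\ (\varrho^0)^2 .$$

Hence $\mu=0$ before $\zeta$, and then $\nu=0$ by (9). So $\lambda_t$ keeps its initial value $\lambda$, which does not depend on the word. After $\zeta$ we have $\chi_t=0$, so $\varrho'_t=0$. Consequently $\varrho'_T=\lambda\varrho_T$ a.s.

Put $\Theta=\theta(\psi;\psi')-\lambda\theta(\psi)$. Taking traces and expectations gives $\mathrm{tr}(U[w]\Theta U[w]^*)=0$. By continuity and polarization in each letter, $\mathrm{tr}(U[w]\Theta U[w']^*)=0$ for all pairs of words. Lemma 2(d) now yields

$$\mathrm{tr}[\Theta(A\otimes W(s\alpha))]=0$$

for all matrices $A$, all $\alpha\in\mathcal S$ and all small $s$. Every term of $\Theta$ has $\psi$ on one side, so this expression is analytic in $s$ and also vanishes at $s=1$. The operators $A\otimes W(\alpha)$ span an ultraweakly dense subspace, and therefore $\Theta=0$. ∎

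**Lemma 6.** *Suppose $\mathcal N=\mathcal U$. Let $w$ be a word on $[0,\tau]$, and let each of $w_1,\dots,w_k$ be obtained from $w$ by inserting one letter. Let $\psi$ and $\psi_i$ be the values at $y^-$ of $U[w](\eta\otimes\Psi)$ and $U[w_i](\eta\otimes\Psi)$. Then*

$$\theta(\psi),\ \theta(\psi;\psi_1),\ \dots,\ \theta(\psi;\psi_k)$$

*are a.s. linearly dependent.*

*Proof.* Operators on the future field commute with $U[w]$ and $U[w_i]$. By (A1), (A2) and Fubini's theorem, the regularity hypotheses of Lemma 5 hold for almost every $y^-$.

Take a countable dense family of triples $(t,X,w^+)$, where $w^+$ is a word on $[\tau,t]$. For fixed $y^-$, each triple defines a random vector

$$\big(E_X(U[w^+]\psi;U[w^+]\psi_i)\big)_{i=1}^k\in\mathbb R^k,$$

which is a function of $y^+$. By Lemma 4, for almost every $y^-$, any $k$ of these vectors, sampled independently, have determinant zero a.s.

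The supports of their laws cannot span $\mathbb R^k$. If they did, we could choose $k$ linearly independent points in these supports, and the determinant would be nonzero with positive probability. So some nonzero $c\in\mathbb R^k$, depending on $y^-$, is orthogonal to all the supports.

By continuity, $\psi'=\sum_ic_i\psi_i$ satisfies the remaining hypothesis of Lemma 5. That lemma gives the dependence when $\psi\ne0$. When $\psi=0$ it is trivial. ∎

## VII. Dimension of the Quantum Filter

Lemma 6 bounds the dimension of a tangent space. The next lemma, a counting argument familiar from holonomic differential systems, converts this into a bound on a linear span.

**Lemma 7.** *Let $\Phi:\mathbb C^n\to\mathbb C^D$ be a polynomial map of degree at most one in each variable. If $(\Phi,\partial_1\Phi,\dots,\partial_n\Phi)$ has rank at most $m+1$ everywhere, then the values of $\Phi$ span a space of dimension at most $2^m$.*

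*Proof.* Assume $\Phi\ne0$, and work over the field $\mathbb K$ of rational functions. After relabelling the variables, the vectors $\Phi,\partial_1\Phi,\dots,\partial_p\Phi$, with $p\le m$, span all first derivatives over $\mathbb K$.

Let $\mathcal M$ be the $\mathbb K$-span of the $2^p$ vectors $\partial^\nu\Phi$, $\nu\in\{0,1\}^p$. Since $\partial_i^2\Phi=0$, the space $\mathcal M$ is closed under $\partial_1,\dots,\partial_p$. For $j>p$ we have $\partial_j\Phi\in\mathcal M$, and so $\partial_j\partial^\nu\Phi=\partial^\nu\partial_j\Phi\in\mathcal M$.

Thus $\mathcal M$ contains every derivative of $\Phi$, and all minors of size $2^p+1$ formed from these derivatives vanish identically. By Taylor's formula, the derivatives at the origin span the values of $\Phi$. ∎

**Theorem 8.** *Let the input be regular, and let $0<\tau<T$. For each integer $m\ge0$ with $2^m<4R(\tau)$, the drives with $m(\tau,u)\le m$ lie in a closed nowhere dense subset of $\mathcal U$. Consequently, for a generic drive, the atom (1) satisfies*

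$$2+\log_2R(\tau)\ \le\ m(\tau,u)\ \le\ 4R(\tau)-1, \tag{11}$$

*with $m(\tau,u)=\infty$ when $R(\tau)=\infty$.*

*Proof.* By Lemma 3, the first statement follows once we rule out $\mathcal N=\mathcal U$. Suppose that $\mathcal N=\mathcal U$. Choose a finite $N\le R(\tau)$ with $4N>2^m$. Choose bounded operators $C_1,\dots,C_N$ on $\mathfrak F_{(\tau}$ for which the operators

$$\rho_l=\mathrm{tr}_{\mathfrak F_{(\tau}}[\rho(I\otimes C_l)]$$

are linearly independent. For words on $[0,\tau]$ write $\chi[w]=U[w](\eta\otimes\Psi)$, and define

$$\Phi_{al}(w,w')=\big\langle\chi[w'](y^-),(\sigma_a\otimes C_l)\,\chi[w](y^-)\big\rangle,\qquad a\in\{0,x,y,z\}.$$

*The span of $\Phi$ is small.* Fix a common list of times for $w$ and $w'$. For almost every $y^-$, $\Phi$ is a polynomial map into $\mathbb C^{4N}$. Its variables are the entries of the letters of $w$ and the conjugates of the entries of those of $w'$. It has degree at most one in each variable.

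The condition $w'=w$ defines a real subspace whose complexification is the whole space of variables. On this subspace $\Phi$ is a fixed linear image of $\theta(\chi[w](y^-))$. Every variation of an invertible letter $g$ has the form $Ag$, which is an insertion next to $g$. So by Lemma 6, $\Phi$ and any $k$ of its real partial derivatives are a.s. dependent at all rational points of the subspace with invertible letters.

The corresponding minors are polynomials, and hence vanish identically. By Lemma 7, the values of $\Phi$ span at most $2^m$ dimensions. Adding identity letters embeds any two lists of times in a common one. Therefore, almost surely, the values of $\Phi$ over all words with times in $\tau\mathbb Q$ also span at most $2^m$ dimensions.

*The span of $\Phi$ is full.* Since $4N>2^m$, the Gram–Schmidt procedure gives a measurable unit vector $(v_{al}(y^-))$ with $\sum_{a,l}v_{al}\Phi_{al}=0$ for all those words. Regard each $v_{al}$ as a multiplication operator on $\mathfrak F_{\tau]}$ and integrate over $y^-$:

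$$\sum_{a,l}\big\langle\chi[w'],(\sigma_a\otimes v_{al}\otimes C_l)\,\chi[w]\big\rangle=0 .$$

By continuity this holds for all words. Apply Lemma 2(d), first to $w$ and then to $w'$, and use the linear independence of the $\sigma_a$. For each $a$ we obtain

$$\sum_l\big\langle W(\alpha')\Psi,(v_{al}\otimes C_l)\,W(\alpha)\Psi\big\rangle=0 \tag{12}$$

for all step functions $\alpha,\alpha'$ on $[0,\tau]$ that are bounded by $\sqrt\kappa/2$. By (A2), analytic continuation along rays removes this bound, first for $\alpha$ and then for $\alpha'$.

The Weyl operators span an ultraweakly dense subspace. So (12) gives $\sum_l\mathrm{tr}[M'v_{al}M\rho_l]=0$ for all bounded $M,M'$ on $\mathfrak F_{\tau]}$. Taking $M$ and $M'$ of rank one, we find

$$\sum_l\langle\xi',v_{al}\,\xi\rangle\,\rho_l=0\qquad\text{for all }\xi,\xi'\in\mathfrak F_{\tau]}.$$

The $\rho_l$ are independent, so every $v_{al}$ vanishes. This contradicts the choice of a unit vector, and proves the first statement.

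The union of the exceptional sets over the relevant $m$ is meagre. Together with Proposition 1, this gives (11). ∎

**Corollary 9.** *For a regular input, the following are equivalent.*

1. *$\sup_\tau R(\tau)<\infty$.*
2. *Every finite-level system with bounded parameters has a finite-dimensional filter, given by a linear recursion followed by normalization.*
3. *The atom (1) has a finite-dimensional filter, linear or not, for a non-meagre set of drives.*

*Proof.* Proposition 1 shows that 1 implies 2, and Baire's theorem shows that 2 implies 3. If 1 fails, choose for each $m$ a time $\tau_m$ with $4R(\tau_m)>2^m$. A drive that admits a finite-dimensional filter has $m(\tau_m,u)\le m$ for some $m$. By Theorem 8, such drives form a meagre set. ∎

## VIII. Examples

**Gaussian fields.** Let $\rho$ be a Gaussian state with finite mean photon number. It is then regular. Let $\alpha$ and $\alpha'$ be supported before and after $\tau$, and let $c$ be the covariance of $Q(\alpha)$ and $Q(\alpha')$. Then

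$$\mathrm{tr}[\rho\,W(s\alpha)\otimes W(s'\alpha')]=f(s)\,g(s')\,e^{-css'},$$

with $f$ and $g$ nowhere zero. This kernel has infinite rank unless $c=0$.

Suppose that all the ranks are finite, so that all these covariances vanish. Put $B^\circ(h)=B(h)-\mathrm{tr}[\rho B(h)]$, and split $h=\sum_jh_j$ along a partition of $[0,T]$. The vectors $B^\circ(h_j)\Psi$ are orthogonal, so

$$\|B^\circ(h)\Psi\|^2\le\sum_j\|B(h_j)\Psi\|^2\le\max_j\|h_j\|^2\;\mathrm{tr}[\rho\Lambda(T)].$$

The right side tends to zero with the mesh. Thus $\Psi$ is an eigenvector of every annihilation operator, and $\rho$ is coherent. Conversely, a coherent state has $R\equiv1$.

Therefore *a generically driven atom in a Gaussian field of finite mean photon number has a finite-dimensional filter if and only if the field is coherent.* For such an atom, no choice of nonlinear coordinates makes the squeezed hierarchy of [5] finite. Squeezed and thermal *white* noise are not density operators on $\mathfrak F$, and lie outside this statement.

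**Pure states of one wavepacket.** Let $\Psi=F(B^*(\xi))\phi$ be regular, with $F$ entire. For $f$ and $f'$ supported before and after $\tau$,

$$\langle e(f)\otimes e(f'),\Psi\rangle=F(\langle f,\xi\rangle+\langle f',\xi\rangle).$$

If $\xi$ has mass on both sides of $\tau$, the Schmidt rank is the dimension of the span of the translates of $F$. This is finite exactly when $F$ solves a linear differential equation with constant coefficients. Equivalently, $F(x)=\sum_jP_j(x)e^{c_jx}$ with finitely many polynomials $P_j$.

The states that satisfy Corollary 9 are thus the finite superpositions of displaced number states. For a single photon, $R=4$, and the upper bound $15$ is the number of real variables in the two-level example of [1].

**The logarithm is attained.** Divide $[0,T]$ into consecutive intervals $I_1,\dots,I_{2n}$, and let $\tau$ be the end of $I_n$. Take smooth normalized wavepackets $\xi_j$ supported in $I_j$, and consider $n$ time-bin photons,

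$$\Psi=\prod_{j=1}^nB^*\Big(\frac{\xi_j+\xi_{n+j}}{\sqrt2}\Big)\phi .$$

Here $R(\tau)=4^n$. For each $j$, let the $2\times2$ matrices $M_j^0$ and $M_j^1$ start from $I$ and $0$, stay constant outside $I_j$, and satisfy on $I_j$

$$dM_j^0=KM_j^0\,dt+LM_j^0\,dY,$$

$$dM_j^1=(KM_j^1-\xi_jL^*M_j^0)\,dt+(LM_j^1+\xi_jM_j^0)\,dY .$$

They are the terms of order zero and one in $s$ of the propagator of (14) below, with $f=s\xi_j$. Each term of $\Psi$ has at most one photon in each interval. So $\chi_t$ is a polynomial in these matrices with deterministic coefficients, and $\pi_t$ is a rational function of $32n$ real variables. For a generic drive,

$$2n+2\le m(\tau,u)\le32n,$$

whereas the filter of Proposition 1 uses $4^{n+1}-1$ variables.

## IX. Discussion and Conclusion

For regular inputs, the operator Schmidt ranks across time cuts decide whether finite-dimensional homodyne filters exist for all finite-level systems. One two-level atom with one generic drive is enough to expose an unbounded rank. The finite hierarchies that began with [1] rest on bounded rank, and nonlinear coordinates do not enlarge this class of fields. Within the class they can give an exponential saving.

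Some exceptional drives must be allowed in Theorem 8. An undriven ground state atom with vacuum input has filter dimension zero, while (11) gives at least two for a generic drive. The theorem does not decide whether a specified drive, such as a constant one, is exceptional. It concerns exact filters under perfect homodyne detection, and gives no bound for approximate filters. Assumption (A2) enters only to pass from small displacements of the field to all displacements, and we have not determined whether Corollary 9 holds without it.

## Appendix

We derive (6) for arbitrary vectors in $\mathbb D$. Fix a word on $[\tau,T]$, and let $U_t$ be the operator $U[w]$ for its part up to time $t$. For $\psi\in\mathbb D$ put $\chi_t=U_t\psi$ and $\chi_t^b=U_tb(t)\psi$, and similarly for $\psi'$. Write

$$\varrho=\varrho(\chi_t,\chi_t'),\qquad\beta=\varrho(\chi_t^b,\chi_t'),\qquad\tilde\beta=\varrho(\chi_t,\chi_t'^{\,b}),$$

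and $\mathcal G^*(\varrho)=K\varrho+\varrho K^*+L\varrho L^*$. We claim that between letters

$$d\varrho=\big(\mathcal G^*(\varrho)+[\beta,L^*]+[L,\tilde\beta]\big)dt+\big(L\varrho+\varrho L^*+\beta+\tilde\beta\big)dy. \tag{13}$$

First let $\psi=a\otimes e(f)\otimes n$, with $n\in\mathfrak R$. By (3), $\chi_t=\varphi_t\otimes e(f1_{(t,T]})\otimes n$, where between letters

$$d\varphi=(K-fL^*)\varphi\,dt+(L+f)\varphi\,dy. \tag{14}$$

For two such vectors,

$$\varrho=\langle n',n\rangle\,e^{\int_t^Tf\bar f'}\,|\varphi_t\rangle\langle\varphi'_t|,\qquad\beta=f\varrho,\qquad\tilde\beta=\bar f'\varrho .$$

The Ito product rule gives (13), and sesquilinearity extends it to finite sums of such vectors.

Now approximate general $\psi,\psi'$ in $\mathbb D$ by finite sums. Then $\varrho$ converges in $L^1(\mathbb P)$ at each time, and the drift converges in $L^1(dt\times\mathbb P)$. For the stochastic integral, use

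$$\int\|\beta_t\|^2dt\le\sup_t\|\chi'_t(y)\|^2\int\|\chi_t^b(y)\|^2dt .$$

By unitarity, $\|\chi'_t(y)\|^2$ is a nonnegative martingale between letters. Doob's inequality therefore controls its supremum in probability by $\|\psi'\|^2$. The last integral has expectation at most $C\|\Lambda(T)^{1/2}\psi\|^2$.

The same estimates apply to $\tilde\beta$, to $\varrho$, and to differences of approximants. The integrands thus converge in $L^2(dt)$ in probability, and the stochastic integrals converge uniformly in probability. This proves (13).
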